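# Distributed Dynamic Programming with Finite Noise, and the Size of Exact Idempotent Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

The idempotent distributed dynamic programming principle writes the value function of a stochastic control problem as a minimum of forms. With $M$ modes and $S$ noise values per step, each backward step turns $N$ forms into $MN^S$. We determine the worst-case exponents for the number of forms that must be kept. For switched linear-quadratic problems with an $n$-dimensional state and an unconstrained $k$-dimensional continuous control, the governing recursion is $R\mapsto M(SR)^{k+1}$, with $n+k$ in place of $k+1$ in the final backward step only. For fixed $n$, $k$ and horizon, and $S\ge n+k$, the resulting exponents of $M$, $S$ and the number of terminal forms are optimal, up to an arbitrarily small loss. For $k\ge1$, the worst-case size at horizon $h$ is $\exp[(\min\{S,k+1\}+o(1))^h]$, whatever the fixed state dimension. The fixed-horizon bound also holds for continuous semialgebraic dynamics and costs with a compact convex semialgebraic control set, with a constant that depends on $S$ and on the complexity of the data.

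## 1 Introduction

Idempotent methods represent a value function as a pointwise minimum of simple functions, and propagate those functions in place of grid values. McEneaney [12] carried this approach to stochastic control by means of the min-plus distributive property. His main result, the idempotent distributed dynamic programming principle (IDDPP, [12, Theorems 4.2 and 4.3]), shows that the representation survives each backward step. The price is the growth of the index set. With $M$ modes and $S$ noise values, $N$ forms become $MN^S$, so the logarithm of the count grows like $S^h$ over a horizon $h$. The same recursion arises for discretized diffusions [13], [4]. Later work has mainly controlled the number of forms by approximation or sampling [3], [4], [8], [13].

We show that the principle remains exact on a much smaller index set, and we find the optimal exponents for its size. Let the state have dimension $n$, let the continuous control have dimension $k$, and let there be $N$ terminal forms. Define

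$$R_T=N,\qquad R_t=M(SR_{t+1})^{k+1},\qquad \overline N=M(SR_{s+1})^{n+k},\tag{1}$$

where $s$ and $T=s+h$ are the initial and terminal times. Let $N_s^*$ be the least number of forms that represent the value function at time $s$ on all of $\mathbb R^n$. For switched linear-quadratic problems with unconstrained continuous control, we prove the following for every $\varepsilon>0$.

* One has $N_s^*\le C\overline N^{1+\varepsilon}$, where $C$ depends only on $n,k,h,\varepsilon$. If $S\ge n+k$ and $N\ge2$, some problems have $N_s^*\ge c\overline N$, where $c>0$ depends only on $n,k,h$.
* If $k\ge1$ and $\beta=\min\{S,k+1\}$, then $\log N_s^*\le C(\beta+\varepsilon)^h\log(2MSN)$, where $C$ depends only on $n,k,\varepsilon$. If $N\ge2$, some problems have $\log N_s^*\ge\beta^h\log N$.
* If $k=0$, the constant in the first upper bound is at most exponential in $h$, and so the whole bound is singly exponential in $h$.

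The first item also holds for nonlinear dynamics and costs that are continuous and semialgebraic, with a compact convex semialgebraic control set. There the constant in the upper bound depends also on $S$ and on the complexity of the data.

Thus, once $S>k+1$, the doubly exponential rate in the linear-quadratic case is set by the dimension of the continuous control. With one scalar control, the base is 2 for every $n$ and every $S\ge2$.

The closest earlier bounds come from geometry. Counting sign conditions [18] gives $N_t^*\le M(CS(N_{t+1}^*)^2)^{n+k}$ for quadratic forms. This is polynomial in $S$, but iteration gives the base $2(n+k)$. Sharper bounds are known for a single envelope [16], for overlays of envelopes in two and three variables [2], [11], for a single sum of affine envelopes [14], and for nested sums and minima of affine functions of one variable [7]. These do not treat repeated minimization over a continuous variable. Moreover, a single step can raise the count to the power $n+k$ (Section 7), so no one-step bound in terms of $N_t^*$ alone can give the base $k+1$.

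We therefore propagate a different quantity, which measures how finely a polynomial partition must cut the space before most cells see only one form. The partitions are those of Guth and Katz [10], iterated at constant degree as in [1], [17]. The pigeonhole step in Lemma 3.1 is a multivariate relative of an argument for Davenport–Schinzel sequences [15]. The central new step is Lemma 3.4, which shows that minimization over $k$ variables raises this quantity to about the power $k+1$, in any ambient dimension.

The results concern finitely supported noise and finitely many terminal forms. The constants are very large, and we make no claim about running times in practice.

Section 2 sets out the problem and recalls the IDDPP. Section 3 contains the geometric estimates, and Section 4 derives the main theorem from them. Section 5 treats long horizons and computation for quadratic forms, and Section 6 treats the case $k=0$. Section 7 gives the example that proves sharpness.

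## 2 Problem Definition and Dynamic Program

The state evolves by

$$\xi_{t+1}=f(\xi_t,u_t,\mu_t,w_t),\qquad \xi_s=x\in\mathbb R^n,\qquad s\le t<T,$$

where $n\ge1$ and $h\doteq T-s\ge1$. The controls $u_t\in U\subseteq\mathbb R^k$ and $\mu_t\in\mathcal M=\{1,\dots,M\}$ may depend on the past noise. We allow $k=0$, and a finite set of additional controls can be absorbed into $\mathcal M$. The $w_t$ are independent. Each takes its values in a set $W_t$ with at most $S$ elements, with probabilities $p_t(w)>0$. As in [12], the law may depend on time.

The controller minimizes

$$\mathbf E\Big\{\sum_{t=s}^{T-1}l(t,\xi_t,u_t,\mu_t,w_t)+\min_{z\in Z_T}g_T(\xi_T,z)\Big\},\qquad \#Z_T=N.$$

The value functions satisfy $V_T=\min_z g_T(\cdot,z)$ and

$$V_t(x)=\min_{m\in\mathcal M}\inf_{u\in U}\sum_{w\in W_t}p_t(w)\big[l(t,x,u,m,w)+V_{t+1}(f(x,u,m,w))\big].\tag{2}$$

Define the sets of mode strategies by $\Sigma_T=Z_T$ and $\Sigma_t=\mathcal M\times\Sigma_{t+1}^{W_t}$. Set $G_T=g_T$. For $\sigma=(m,(\sigma_w)_w)\in\Sigma_t$, define the *form*

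$$G_t(x,\sigma)\doteq\inf_{u\in U}\sum_{w\in W_t}p_t(w)\big[l(t,x,u,m,w)+G_{t+1}(f(x,u,m,w),\sigma_w)\big].\tag{3}$$

An index in [12] consists of a mode strategy together with a tree of continuous control values. The form (3) is obtained by minimizing over the latter. When $k=0$, the two notions coincide.

We work under one of two assumptions.

**(A.Q)** $U=\mathbb R^k$. For each $t,m,w,z$, the map $f$ is affine in $(x,u)$, and $l$ and $g_T$ are polynomials of degree at most two. The infima in (3) are finite.

The last condition is automatic if $k=0$ or if the costs are nonnegative. Under (A.Q), every form is a polynomial of degree at most two. Indeed, if the sum in (3) is $\frac12u^THu+u^T(Fx+b)+q(x)$, its finite infimum is

$$q(x)-\tfrac12(Fx+b)^TH^{+}(Fx+b),\tag{4}$$

where $H^+$ is the pseudoinverse. The coefficients may depend arbitrarily on the mode and the noise.

**(A.S)** $U$ is nonempty, compact and convex. For each $t,m,w,z$, the maps $f$, $l$ and $g_T$ are continuous. Their graphs, and $U$, are each Boolean combinations of at most $\delta$ polynomial inequalities of degree at most $\delta$.

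Under (A.S), every form is continuous and semialgebraic.

**Theorem 2.1 (IDDPP [12])** *Under either assumption, $V_t(x)=\min_{\sigma\in\Sigma_t}G_t(x,\sigma)$ for all $t$ and $x$.*

In this finite setting, the identity follows by induction from (2). One distributes the sum over the minima and then exchanges the two minimizations.

We let $N_t^*$ be the least cardinality of a set $\widehat\Sigma\subseteq\Sigma_t$ such that $V_t=\min_{\sigma\in\widehat\Sigma}G_t(\cdot,\sigma)$ on $\mathbb R^n$. Theorem 2.1 gives

$$N_s^*\le\#\Sigma_s\le M^{1+S+\dots+S^{h-1}}N^{S^h}.\tag{5}$$

For comparison, solving (1) gives

$$\overline N=\overline N(M,S,N)=M^{1+(n+k)e_{h-1}}\;S^{(n+k)e_h}\;N^{(n+k)(k+1)^{h-1}},\qquad e_j\doteq\sum_{i=0}^{j-1}(k+1)^i.\tag{6}$$

## 3 Min-Plus Operations on Polynomial Partitions

We use two published facts. In both, $c$ depends only on the dimension $D\ge1$ and the degree bound $d$.

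**(P.1)** Let $P$ be a nonzero polynomial on $\mathbb R^D$ of degree at most $A$, where $A\ge1$. Then $\{P\ne0\}$ has at most $cA^D$ connected components [18]. At most $cA^{D-1}$ of them meet the zero set of any given nonzero polynomial of degree at most $d$ ([5], or [17, Theorem A.2]).

**(P.2)** Given a finite absolutely continuous measure on $\mathbb R^D$ and an integer $E\ge1$, there is a nonzero polynomial $P$ of degree at most $E$ such that each component of $\{P\neq0\}$ carries at most a fraction $cE^{-D}$ of the total mass ([10], in the form of [9, Theorem 1.4]).

Fix positive integers $D_0,d,a$, and fix $\eta\in(0,1]$. All spaces in this section have dimension $D\le D_0$. Choose an integer $\lambda\ge4$, depending only on $D_0,d,a$, with the following properties for every $E\ge1$. For polynomials of degree at most $aE$, the two counts in (P.1) are at most $\lambda E^D$ and $\lambda E^{D-1}/4$. The fraction in (P.2) is at most $\lambda E^{-D}$. Then fix an integer $E$ so large that

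$$E\le(E/\lambda^2)^{1+\eta}.\tag{7}$$

In particular, $E>\lambda^2$ and $\lambda\le E^\eta$. Put

$$\theta_D\doteq\lambda E^{D-1},\qquad B\doteq\lambda E^{D_0},\qquad K\doteq B2^B.$$

Throughout the section, $C$ denotes constants depending only on $D_0,d,a,\eta$.

A *family* on $\mathbb R^D$ is a finite, nonempty, indexed collection $\mathcal Q$ of continuous real functions. It is *separated* if, for any two members $q,q'$ with different indices, the set $\{q=q'\}$ lies in the zero set of a nonzero polynomial of degree at most $d$.

A member is *active* in a nonempty open set $\tau$ if, at some point of $\tau$, it is strictly smaller than all other members. Let $\nu(\mathcal Q,\tau)$ be the number of active members, and call $\tau$ *mixed* if $\nu(\mathcal Q,\tau)\ge2$. In a separated family, ties occur only on a nowhere dense set. By continuity, the minimum of the active members then equals $\min\mathcal Q$ throughout $\tau$. Hence $\nu(\mathcal Q,\tau)$ is the least number of members that represent $\min\mathcal Q$ on $\tau$.

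For $0\le i\le a$, a *tree of order $i$* is a sequence $\mathcal P_0,\mathcal P_1,\dots$ of collections of open sets, called cells, built as follows. We start from $\mathcal P_0=\{\mathbb R^D\}$. Each $\tau\in\mathcal P_j$ is assigned a nonzero polynomial $P_\tau$ of degree at most $iE$. The *children* of $\tau$ are the nonempty sets $\tau\cap O$, where $O$ is a component of $\{P_\tau\ne0\}$. The children of all cells of $\mathcal P_j$ make up $\mathcal P_{j+1}$.

The cells of $\mathcal P_j$ are disjoint and cover $\mathbb R^D$ up to a null set. There are at most $(\lambda E^D)^j=E^j\theta_D^j$ of them. Constant polynomials give the *trivial tree*, which is a tree of every order.

The *resolution* $\rho_i(\mathcal Q)$ is the least $\rho\ge1$ such that, for every tree of order $i$ and every $j\ge0$,

$$\#\{\tau\in\mathcal P_j:\tau\text{ is mixed for }\mathcal Q\}\le\rho\,\theta_D^{\,j}.\tag{8}$$

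We first bound the resolution by the number of members. For integers $\nu\ge0$, let

$$\psi(\nu)\doteq\nu\min\{\nu-1,K\}.$$

This function vanishes at 0 and 1, is nondecreasing, and has increments at most $2K$. Also $\psi(\nu)\le K\nu$, and $\psi(\nu)\ge1$ for $\nu\ge2$.

**Lemma 3.1** *Let $\mathcal Q$ be separated, let $\mathcal A\subseteq\mathcal Q$, and let $\tau$ be a cell of a tree. For each child $\tau'$ of $\tau$, let $\nu_{\tau'}$ be the number of members of $\mathcal A$ that are active for $\mathcal Q$ in $\tau'$. Then*

$$\sum_{\tau'}\psi(\nu_{\tau'})\le\tfrac12\theta_D\,\psi(\#\mathcal A).$$

PROOF. Write $\nu=\#\mathcal A$. For $q\in\mathcal A$, let $I_q$ be the set of children in which $q$ is active. Suppose that $q,q'$ are distinct and that $\tau\cap O\in I_q\cap I_{q'}$. Then $q-q'$ takes both signs on the connected set $O$, and so it vanishes somewhere in $O$. By separation and (P.1),

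$$\#(I_q\cap I_{q'})\le\theta_D/4.\tag{9}$$

Suppose $\nu\le K+1$. Then $\psi$ counts ordered pairs of distinct members, and summing (9) over such pairs proves the claim.

Suppose $\nu>K+1$. By (9), a set of more than $\theta_D/4$ children equals $I_q$ for at most one $q$. There are at most $B$ children, so at most $2^B$ members have $\#I_q>\theta_D/4$. Since $\theta_D\ge4$,

$$\sum_{\tau'}\nu_{\tau'}=\sum_{q\in\mathcal A}\#I_q\le\tfrac14\theta_D\nu+B2^B\le\tfrac12\theta_D\nu .$$

Multiply by $K$, and use $\psi(\nu_{\tau'})\le K\nu_{\tau'}$ and $\psi(\nu)=K\nu$. $\square$

Apply the lemma with $\mathcal A$ equal to the set of members active in $\tau$. It shows that $\sum_{\tau\in\mathcal P_j}\psi(\nu(\mathcal Q,\tau))$ grows by a factor of at most $\theta_D$ per level. Consequently, for $j\ge J\ge0$,

$$\#\{\tau\in\mathcal P_j:\tau\text{ is mixed}\}\le K\theta_D^{\,j-J}\sum_{\tau\in\mathcal P_J}\nu(\mathcal Q,\tau).\tag{10}$$

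Taking $J=0$ gives

$$\rho_i(\mathcal Q)\le K\,\#\mathcal Q.\tag{11}$$

The distributive property multiplies the numbers of members, but it only adds the resolutions.

**Lemma 3.2** *Let finitely many families $\mathcal Q_w$ on $\mathbb R^D$ be given, together with weights $p_w>0$ and a continuous function $\ell$. Let $\mathcal Q$ consist of the functions $\ell+\sum_wp_wq_w$, one for each choice of members $q_w\in\mathcal Q_w$. If all these families are separated, then $\rho_i(\mathcal Q)\le\sum_w\rho_i(\mathcal Q_w)$.*

PROOF. If a cell is mixed for none of the $\mathcal Q_w$, then a single member of $\mathcal Q$ equals $\min\mathcal Q$ on that cell. Now add the bounds (8). $\square$

Next, we recover a count of members from the resolution. Given $\rho\ge1$, let $J(\rho)$ be the least integer $J$ with $(E/\lambda^2)^J\ge2\rho$. By (7),

$$E^{J(\rho)}\le E\,(2\rho)^{1+\eta}.\tag{12}$$

**Lemma 3.3** *Let $\mathcal Q$ be separated on $\mathbb R^D$. Suppose that $i<a$ and $\rho_{i+1}(\mathcal Q)\le\rho$, and let $J=J(\rho)$. Then every tree of order $i$ satisfies*

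$$\sum_{\tau\in\mathcal P_J}\nu(\mathcal Q,\tau)\le2(\lambda E^D)^J.$$

PROOF. Call the left side $I$. For each $\tau\in\mathcal P_J$ and each $q$ active in $\tau$, choose an open ball in $\tau$ on which $q$ is strictly smallest. These $I$ balls are disjoint. Let $\omega$ be the probability measure that spreads mass $1/I$ uniformly over each ball.

We construct a tree $\mathcal P'$ of order $i+1$ such that each cell of $\mathcal P'_j$ lies in a cell of $\mathcal P_j$ and has $\omega$-mass at most $(\lambda E^{-D})^j$. This holds for $j=0$. Suppose that $\tau'\in\mathcal P_j'$ lies in $\tau\in\mathcal P_j$. Apply (P.2) to the restriction of $\omega$ to $\tau'$, obtaining a polynomial $P'$, and assign $P_\tau P'$ to $\tau'$. A component of $\{P_\tau P'\ne0\}$ lies in one component of $\{P_\tau\ne0\}$ and in one component of $\{P'\ne0\}$. Both properties therefore pass to the children.

By (8), the mixed cells of $\mathcal P_J'$ have total mass at most

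$$\rho\,\theta_D^{\,J}(\lambda E^{-D})^J=\rho(\lambda^2/E)^J\le\tfrac12 .$$

A cell of $\mathcal P_J'$ that is not mixed lies in one cell of $\mathcal P_J$ and has one active member. It thus meets at most one ball, and has mass at most $1/I$. Such cells carry total mass at least $1/2$, so there are at least $I/2$ of them. Since $\#\mathcal P_J'\le(\lambda E^D)^J$, the result follows. $\square$

We can now treat minimization over the controls. The dimension $D$ does not enter the exponent in (13) below, and this is what makes iteration effective.

**Lemma 3.4** *Let $i<a$, and let $\mathcal Q_1,\dots,\mathcal Q_M$ be separated families on $\mathbb R^{D+k}$ with $\rho_{i+1}(\mathcal Q_m)\le\rho$ for every $m$. Suppose that the functions*

$$y\mapsto\inf_{u\in\mathbb R^k}q(y,u),\qquad 1\le m\le M,\quad q\in\mathcal Q_m,$$

*form a separated family $\mathcal Q$ on $\mathbb R^D$. Then*

$$\rho_i(\mathcal Q)\le CM\rho^{(k+1)(1+\eta)},\tag{13}$$

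$$\nu(\mathcal Q,\mathbb R^D)\le CM\rho^{(D+k+\eta)(1+\eta)}.\tag{14}$$

PROOF. Let $\mathcal P$ be a tree of order $i$ on $\mathbb R^D$, and let $J=J(\rho)$. The cylinders $\tau\times\mathbb R^k$ form a tree of order $i$ on $\mathbb R^{D+k}$. On such a cylinder, $\min\mathcal Q_m$ is the minimum of the members active there. Taking infima over $u$ and the minimum over $m$ gives

$$\nu(\mathcal Q,\tau)\le\sum_m\nu(\mathcal Q_m,\tau\times\mathbb R^k).$$

Lemma 3.3, applied in dimension $D+k$, now yields

$$\sum_{\tau\in\mathcal P_J}\nu(\mathcal Q,\tau)\le2M(\lambda E^{D+k})^J=2ME^{(k+1)J}\theta_D^{\,J}.\tag{15}$$

For $j\ge J$, (10) and (15) bound the number of mixed cells of $\mathcal P_j$ by $2KME^{(k+1)J}\theta_D^j$. For $j<J$, the total number of cells is at most $E^J\theta_D^j$. Hence $\rho_i(\mathcal Q)\le2KME^{(k+1)J}$, and (12) gives (13).

For (14), apply (15) to the trivial tree, and use $\lambda\le E^\eta$ and (12). $\square$

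## 4 Reduced Distributed Dynamic Programming

To apply these estimates, we view each form as a function of the initial state and of all the continuous controls already used. Under (A.S), we first compose $f$ and $l$ with the nearest-point projection of $u$ onto $U$. This projection is continuous and semialgebraic, and the forms are unchanged. So under either assumption, $u$ ranges over $\mathbb R^k$.

A *history* of length $i\le h$ is a sequence $\pi$ of modes and noise values for the times $s,\dots,s+i-1$. For $y=(x,u_s,\dots,u_{s+i-1})\in\mathbb R^{n+ki}$, let $X_\pi(y)$ be the resulting state at time $s+i$. A *leaf* is a pair $(\pi,z)$, where $\pi$ has length $h$ and $z\in Z_T$. To remove ties, we attach a real number $\gamma_{\pi,z}$ to each leaf.

For $\pi$ of length $h$, let

$$\mathcal Q_\pi\doteq\{g_T(X_\pi(\cdot),z)+\gamma_{\pi,z}:z\in Z_T\}.$$

For $\pi$ of length $i<h$ and $t=s+i$, let $\mathcal Q_{\pi,m}$ consist of the functions

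$$(y,u)\mapsto\sum_{w\in W_t}p_t(w)\big[l(t,X_\pi(y),u,m,w)+q_w(y,u)\big],\qquad q_w\in\mathcal Q_{(\pi,m,w)}.$$

Let $\mathcal Q_\pi$ consist of the infima over $u$ of the members of $\mathcal Q_{\pi,1},\dots,\mathcal Q_{\pi,M}$.

By (3) and induction, $\mathcal Q_\pi$ is indexed by $\Sigma_t$. Its member with index $\sigma$ is

$$G_t(X_\pi(\cdot),\sigma)+\gamma_\pi(\sigma),\tag{16}$$

where $\gamma_\pi(\sigma)$ is the expected value of $\gamma$ at the leaf reached from $\pi$ under $\sigma$.

**Lemma 4.1** *For almost every $\gamma$, all the families $\mathcal Q_\pi$ and $\mathcal Q_{\pi,m}$ are separated. Under (A.Q), one may take $d=2$. Under (A.S), one may take $d$ depending only on $n,k,h,S,\delta$.*

PROOF. Distinct strategies reach distinct sets of leaves, and each leaf that is reached has positive probability. So the difference of two members of one family is a function independent of $\gamma$, plus a nonzero linear functional of $\gamma$. A function on Euclidean space has at most countably many level sets with nonempty interior. Thus, for almost every $\gamma$, no two members of any of these finitely many families agree on a nonempty open set.

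Under (A.Q), each difference is then a nonzero polynomial of degree at most two.

Under (A.S), a member involves only the scenario tree of a single strategy, which has at most $S^h$ branches. The set $\{q=q'\}$ is therefore defined by a first-order formula whose size and degrees are bounded in terms of $n,k,h,S,\delta$. By quantifier elimination [6, Chapter 14], it has a quantifier-free description with similar bounds, independent of the real coefficients. Since the set has empty interior, it lies in the zero set of the product of the nonzero polynomials in that description. $\square$

**Theorem 4.2 (Reduced IDDPP)** *Assume (A.Q) or (A.S), and let $\varepsilon>0$. There is a set $\widehat\Sigma_s\subseteq\Sigma_s$ such that*

$$V_s(x)=\min_{\sigma\in\widehat\Sigma_s}G_s(x,\sigma)\quad\forall x\in\mathbb R^n,\qquad\#\widehat\Sigma_s\le C\,\overline N^{1+\varepsilon},$$

*where $\overline N$ is given by (1). Under (A.Q), $C$ depends only on $n,k,h,\varepsilon$. Under (A.S), it depends also on $S$ and $\delta$.*

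PROOF. Take $\gamma$ and $d$ as in Lemma 4.1. Apply Section 3 with $D_0=n+kh$ and $a=h$, and with $\eta$ so small that $(1+\eta)^{h+1}\le1+\varepsilon$. We claim that, for $\pi$ of length $i$ with $1\le i\le h$,

$$\rho_i(\mathcal Q_\pi)\le C\,R_{s+i}^{(1+\eta)^{h-i}}.\tag{17}$$

For $i=h$, this is (11). Suppose it holds for length $i+1$, and let $\pi$ have length $i$. Lemma 3.2 gives

$$\rho_{i+1}(\mathcal Q_{\pi,m})\le C\,(SR_{s+i+1})^{(1+\eta)^{h-i-1}}.\tag{18}$$

By (13) and (1), this implies (17) for length $i$, with a larger constant. The claim follows by backward induction.

Now use (18) for the empty history, and apply (14) with $D=n$. We obtain

$$\nu(\mathcal Q_\emptyset,\mathbb R^n)\le CM(SR_{s+1})^{(n+k+\eta)(1+\eta)^h}\le C\,\overline N^{1+\varepsilon}.$$

The constant does not depend on $\gamma$. Let $\gamma\to0$ along a sequence allowed by Lemma 4.1. Since $\Sigma_s$ is finite, the set of active indices is a fixed set $\widehat\Sigma_s$ along some subsequence. By (16), along that subsequence,

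$$\min_{\sigma\in\widehat\Sigma_s}\big[G_s(x,\sigma)+\gamma_\emptyset(\sigma)\big]=\min_{\sigma\in\Sigma_s}\big[G_s(x,\sigma)+\gamma_\emptyset(\sigma)\big]\quad\forall x\in\mathbb R^n.$$

Pass to the limit and use Theorem 2.1. $\square$

## 5 Quadratic Forms

Under (A.Q), the forms remain quadratic at every time. Theorem 4.2 can therefore be restarted after a block of steps, with the same constant. This controls the dependence on the horizon.

**Theorem 5.1** *Assume (A.Q) with $k\ge1$. Let $\beta=\min\{S,k+1\}$ and $\varepsilon>0$. There is a constant $C$, depending only on $n,k,\varepsilon$, such that for every horizon $h$,*

$$\log N_s^*\le C(\beta+\varepsilon)^h\log(2MSN).$$

PROOF. If $S\le k+1$, then (5) gives $\log N_s^*\le S^h(\log N+h\log M)$, which suffices.

Otherwise, put $\Lambda=\log(2MS)$. From (1), $\log R_t\le(k+1)(\Lambda+\log R_{t+1})$. Also $\overline N\le R_s^n$, since $n+k\le n(k+1)$. So for a problem of horizon $b$ with $N'$ terminal forms,

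$$\log\overline N\le n(k+1)^b(\log N'+b\Lambda).$$

Consider the problem on the times $t,\dots,t+b$ whose terminal forms are a smallest representing set for $V_{t+b}$. Its value function at time $t$ is $V_t$, and its strategies form a subset of $\Sigma_t$. Theorem 4.2, with exponent 2, gives

$$\log N_t^*\le2n(k+1)^b(\log N_{t+b}^*+b\Lambda)+C_b,\tag{19}$$

where $C_b$ depends only on $n,k,b$.

Fix $b\ge1$ so large that $2n(k+1)^b\le\Theta\doteq(k+1+\varepsilon)^b$. Since $\Theta\ge2$ and $\Lambda\ge\log2$, there is a constant $C'=C'(n,k,\varepsilon)$ for which (19) implies

$$\log N_t^*+C'\Lambda\le\Theta\,(\log N_{t+b}^*+C'\Lambda).$$

Iterate this $\lfloor h/b\rfloor$ times, starting from $t=s$. The time $t'$ so reached has $T-t'<b$. By (19) for this shorter horizon, or trivially if $t'=T$, we have $\log N_{t'}^*\le C\log(2MSN)$. The result follows. $\square$

Under (A.Q), the smallest representations can also be computed without listing the unreduced index sets. The procedure is standard. For $r$ quadratic polynomials in $D$ variables, there are $O(r)^D$ realizable sign conditions, and they can be listed in $r^{D+1}2^{O(D)}$ arithmetic operations and comparisons [6, Chapters 7 and 13]. Given a smallest representing set $\widehat\Sigma_{t+1}$, proceed as follows.

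1. For each $m$, list the sign conditions in $(x,u)$ of the polynomials $G_{t+1}(f(x,u,m,w),\sigma)-G_{t+1}(f(x,u,m,w),\sigma')$, for $w\in W_t$ and $\sigma,\sigma'\in\widehat\Sigma_{t+1}$.
2. For each sign condition, choose a minimizing index $\sigma_w$ for every $w$, and compute the form of $(m,(\sigma_w)_w)$ by (4).
3. Remove duplicate forms. By a second sign computation, in $x$, keep those that are strictly smallest somewhere.

For every $(x,u,m)$, one of the chosen tuples attains all the inner minima in (2). Hence the output $\widehat\Sigma_t\subseteq\mathcal M\times\widehat\Sigma_{t+1}^{W_t}$ represents $V_t$. Each retained quadratic equals $V_t$ on an open set, so it occurs in every representation by finitely many quadratics. Thus $\#\widehat\Sigma_t=N_t^*$. The step takes $(2MSN_{t+1}^*)^{O(n(n+k))}$ operations, and so the size bounds of this paper also bound the arithmetic cost of the exact algorithm.

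## 6 Finite Control Sets

When $k=0$, we are in the finite setting of the explicit algorithms in [12, Sections 5 and 6]. Iterating (13) would compound the factor $1+\eta$ in the exponent. The next lemma avoids this loss. We use the notation of Section 3.

**Lemma 6.1** *Let a separated family $\mathcal Q$ on $\mathbb R^D$ be the disjoint union of families $\mathcal Q_1,\dots,\mathcal Q_M$. Then $\rho_i(\mathcal Q)\le5KB\sum_m\rho_i(\mathcal Q_m)$.*

PROOF. Put $\rho=\sum_m\rho_i(\mathcal Q_m)$, so that $\rho\ge M$. Fix a tree of order $i$. For a cell $\tau$, let $e(\tau)$ be the number of $m$ such that $\tau$ is mixed for $\mathcal Q_m$. Then $\sum_{\tau\in\mathcal P_j}e(\tau)\le\rho\theta_D^j$.

Let $\mathcal A(\tau)$ be the set of members that are active for $\mathcal Q$ in $\tau$ and belong to some $\mathcal Q_m$ for which $\tau$ is not mixed. Each $m$ contributes at most one member. Put $\Phi_j=\sum_{\tau\in\mathcal P_j}\psi(\#\mathcal A(\tau))$, so that $\Phi_0\le KM\le K\rho$.

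Let $\tau'$ be a child of $\tau$. Then $\mathcal A(\tau')$ consists of members of $\mathcal A(\tau)$ that are active in $\tau'$, together with at most $e(\tau)$ others. By Lemma 3.1 and the bound on the increments of $\psi$,

$$\Phi_{j+1}\le\tfrac12\theta_D\Phi_j+2KB\rho\,\theta_D^{\,j}.$$

Induction gives $\Phi_j\le4KB\rho\theta_D^j$. A cell that is mixed for $\mathcal Q$ has $e(\tau)\ge1$ or $\#\mathcal A(\tau)\ge2$. So there are at most $(1+4KB)\rho\theta_D^j$ such cells in $\mathcal P_j$. $\square$

**Theorem 6.2** *Assume (A.Q) with $k=0$, and let $\varepsilon>0$. There is a constant $C$, depending only on $n$ and $\varepsilon$, such that for every horizon $h$,*

$$N_s^*\le C^h\big(M^{n(h-1)+1}S^{nh}N^n\big)^{1+\varepsilon}.$$

PROOF. All the families of Section 4 now live on $\mathbb R^n$, and $\mathcal Q_\pi$ is the disjoint union of the $\mathcal Q_{\pi,m}$. Take $\gamma$ as in Lemma 4.1. Apply Section 3 with $D_0=n$, $d=2$, $a=1$ and $(1+\eta)^2\le1+\varepsilon$. None of these choices depends on $h$. By Lemmas 3.2 and 6.1,

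$$\rho_1(\mathcal Q_\pi)\le5KB\,MS\,\max_{m,w}\rho_1(\mathcal Q_{(\pi,m,w)}).$$

Together with (11) and Lemma 3.2, this gives

$$\rho_1(\mathcal Q_{\emptyset,m})\le(5KB)^hS(MS)^{h-1}N.$$

Apply (14) with $k=0$ and $i=0$, and let $\gamma\to0$ as in the proof of Theorem 4.2. $\square$

## 7 Extremal Example

One construction shows that the exponents above are optimal. It has no running cost, and its value functions are built from

$$\Delta_R(v)\doteq\min_{z\in\{0,\dots,R-1\}}(v-z)^2 .$$

**Lemma 7.1** *Let $r,R,L$ be positive integers, let $k'\ge0$, and put $c_j=j-(r-1)/2$. Then*

$$\sum_{j=0}^{r-1}\Delta_R\Big(\frac{v+c_j}{r}\Big)=\frac1r\,\Delta_{r(R-1)+1}(v)+\frac1{r^2}\sum_{j=0}^{r-1}c_j^2,\tag{20}$$

$$\min\Big\{\sum_{i=0}^{k'}\Delta_L(v_i):\sum_{i=0}^{k'}L^iv_i=v\Big\}=\frac{\Delta_{L^{k'+1}}(v)}{\sum_{i=0}^{k'}L^{2i}}.\tag{21}$$

PROOF. Let $z_0,\dots,z_{r-1}\in\{0,\dots,R-1\}$ have sum $\zeta$. Since $\sum_jc_j=0$,

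$$\sum_j\Big(\frac{v+c_j}r-z_j\Big)^2=\frac{(v-\zeta)^2}r+\sum_j\Big(\frac{\zeta+c_j}r-z_j\Big)^2 .$$

Fix $\zeta\in\{0,\dots,r(R-1)\}$. The integer nearest to $(\zeta+c_j)/r$ is $\lfloor(\zeta+j)/r\rfloor$. These integers lie in $\{0,\dots,R-1\}$ and have sum $\zeta$, and the residuals are a permutation of the numbers $c_j/r$. So the last sum has minimum $r^{-2}\sum_jc_j^2$. Minimizing over $\zeta$ gives (20).

For (21), the squared distance from $(z_i)$ to the hyperplane $\sum_iL^iv_i=v$ is $(v-\sum_iL^iz_i)^2/\sum_iL^{2i}$. As the digits $z_i$ range over $\{0,\dots,L-1\}$, the sum $\sum_iL^iz_i$ ranges over $\{0,\dots,L^{k'+1}-1\}$. $\square$

**Theorem 7.2** *Let $n,h,M,S\ge1$, $k\ge0$ and $N\ge2$.*

*(i) If $S\ge n+k$, there is a problem satisfying (A.Q) with*

$$N_s^*\ge\overline N\Big(M,\frac{S}{4(n+k)},N\Big).$$

*(ii) With $\beta=\min\{S,k+1\}$, there is a problem satisfying (A.Q) with*

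$$N_s^*\ge M^{1+\beta+\dots+\beta^{h-1}}N^{\beta^h}.$$

*Both statements also hold with (A.S) in place of (A.Q), where $U$ is a box and $\delta$ depends only on $n$ and $k$.*

PROOF. Take $l=0$ and $g_T(x,z)=(x_1-z)^2$ for $z\in\{0,\dots,N-1\}$. Then $V_T(x)=\Delta_N(x_1)$.

Suppose that $V_{t+1}(x)=\alpha\Delta_R(x_1)+\kappa$, with $\alpha>0$ and $R\ge2$. Choose integers $1\le n'\le n$, $0\le k'\le k$ and $r\ge1$ with $(n'+k')r\le S$. Put $L=r(R-1)+1$. Define $n'+k'$ affine functions of $(x,u)$ by

$$v_0=x_1-(m-1)L^{k'+1}-\sum_{i=1}^{k'}L^iu_i,\qquad v_i=u_i\ \ (1\le i\le k'),\qquad v_{k'+i}=x_{i+1}\ \ (1\le i<n').$$

Let $w_t$ be uniform on the triples $(t,i,j)$ with $0\le i<n'+k'$ and $0\le j<r$. Set

$$f(x,u,m,(t,i,j))=\Big(\frac{v_i+c_j}{r},0,\dots,0\Big).$$

By (20), the sum in (2) is a positive multiple of $\sum_i\Delta_L(v_i)$, plus a constant that does not depend on $m$. Minimizing over $u$ by (21), and then over $m$, gives

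$$V_t(x)=\alpha'\Delta_{ML^{k'+1}}(x_1)+\alpha''\sum_{i=2}^{n'}\Delta_L(x_i)+\kappa',\qquad\alpha',\alpha''>0.\tag{22}$$

We use $n'=1$ at all times $t>s$. The construction then continues backward, with $R$ replaced by $ML^{k'+1}\ge2$.

At time $s$, restrict attention to the subspace $x_{n'+1}=\dots=x_n=0$. There, $V_s$ attains its minimum $\kappa'$ exactly on a grid $\Gamma$ of $ML^{n'+k'}$ points. Each form $G_s(\cdot,\sigma)$ is convex and is at least $V_s$. If a form equalled $\kappa'$ at two points of $\Gamma$, then $V_s$ would equal $\kappa'$ on the segment joining them, which is false. So each point of $\Gamma$ needs its own form, and

$$N_s^*\ge ML^{n'+k'}.$$

For (i), take $k'=k$ and $r=\lfloor S/(n+k)\rfloor$ at every step, and take $n'=n$ at time $s$. At every step,

$$L\ge\frac{rR}{2}\ge\frac{SR}{4(n+k)}.$$

Comparison with (1) proves the claim.

For (ii), take $n'=r=1$ and $k'=\beta-1$ throughout. Then $L=R$, and each step replaces $R$ by $MR^\beta$.

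Finally, fix an optimal policy from each point of $\Gamma$. These policies use finitely many control values. Restrict $u$ to a box that contains all of them. The forms can only increase, while the value at each point of $\Gamma$ is still $\kappa'$. So each point of $\Gamma$ still needs its own form, and (A.S) holds. $\square$

By (6), the bound in (i) is $c\overline N(M,S,N)$, with $c>0$ depending only on $n,k,h$. For $k=0$, one has $c=(4n)^{-nh}$. Hence none of the three exponents in (6) can be lowered under (A.Q). Under (A.S), with fixed $S\ge n+k$, the same is true of the exponents of $M$ and $N$. When $S\le k+1$, the bound in (ii) equals (5), so in that range there are problems for which no form of the original IDDPP can be discarded.

Combining (ii) with Theorem 5.1 gives the exact rate of the curse-of-complexity.

**Corollary 7.3** *Fix $n,k,M,S\ge1$ and $N\ge2$. Let $N^{\max}(h)$ be the largest value of $N_s^*$ over all problems of horizon $h$ that satisfy (A.Q) with these parameters. Then*

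$$\lim_{h\to\infty}\big(\log N^{\max}(h)\big)^{1/h}=\min\{S,\,k+1\}.$$

## References

[1] P.K. Agarwal, J. Matoušek and M. Sharir, *On range searching with semialgebraic sets II*, SIAM J. Comput., 42 (2013), 2039–2062.

[2] P.K. Agarwal, O. Schwarzkopf and M. Sharir, *The overlay of lower envelopes and its applications*, Discrete Comput. Geom., 15 (1996), 1–13.

[3] M. Akian, J.-P. Chancelier and B. Tran, *Tropical dynamic programming for Lipschitz multistage stochastic programming*, arXiv:2010.10619 (2020).

[4] M. Akian and E. Fodjo, *A probabilistic max-plus numerical method for solving stochastic control problems*, arXiv:1605.02816 (2016).

[5] S. Barone and S. Basu, *Refined bounds on the number of connected components of sign conditions on a variety*, Discrete Comput. Geom., 47 (2012), 577–597.

[6] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

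[7] D. Eppstein, *The parametric closure problem*, arXiv:1504.04073 (2015).

[8] S. Gaubert, W.M. McEneaney and Z. Qu, *Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms*, arXiv:1109.5241 (2011).

[9] L. Guth, *A restriction estimate using polynomial partitioning*, J. Amer. Math. Soc., 29 (2016), 371–413.

[10] L. Guth and N.H. Katz, *On the Erdős distinct distances problem in the plane*, Ann. of Math., 181 (2015), 155–190.

[11] V. Koltun and M. Sharir, *The partition technique for overlays of envelopes*, SIAM J. Comput., 32 (2003), 841–863.

[12] W.M. McEneaney, *Distributed dynamic programming for discrete-time stochastic control, and idempotent algorithms*, manuscript, March 20, 2009.

[13] W.M. McEneaney, H. Kaise and S.H. Han, *Idempotent method for continuous-time stochastic control and complexity attenuation*, Proc. 18th IFAC World Congress (2011), 3216–3221.

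[14] G. Montúfar, Y. Ren and L. Zhang, *Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums*, arXiv:2104.08135 (2021).

[15] G. Nivasch, *Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations*, J. ACM, 57 (2010), Article 17.

[16] M. Sharir, *Almost tight upper bounds for lower envelopes in higher dimensions*, Discrete Comput. Geom., 12 (1994), 327–345.

[17] J. Solymosi and T. Tao, *An incidence theorem in higher dimensions*, Discrete Comput. Geom., 48 (2012), 255–280.

[18] H.E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968), 167–178.
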